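\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ss}{\mathcal{S}}

\title{\bf Minimax rates in a censored single-index regression model with polynomial covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the censored single-index model of Bouaziz and Lopez when, as in their data analysis, the covariates are the first $d$ powers of one variable. This variable has a density bounded below on an interval, and the link is H\"older of order $\beta>1$ with a derivative bounded away from zero. An algebraic condition on the index gives the rate $n^{-1/2}$ at a fixed parameter, but this rate is not uniform. Over all non-monotone indices in a large ball, the minimax rate is $n^{-(2\beta-1)/(4\beta+1)}$ for quadratics and $n^{-(2\beta-3)_+/(4\beta+1)}$ for cubics. In every degree, we find the order of the local minimax risk when a single simple turning point, with a finite order of contact $\kappa$, crosses an end of the interval. At the crossing it is $n^{-(2\beta-\kappa)_+/(4\beta+1)}$, and generically $\kappa=2d-3$. One estimator attains these local rates without knowing where the turning point lies. The lower bounds already hold for exponential lifetimes, with or without censoring.
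\end{abstract}

\section{Introduction}

\cite{BL} consider a right-censored response whose conditional density depends on the covariates $X$ only through $\theta'X$. Extending \cite{DHH}, they estimate $\theta$ at rate $n^{-1/2}$ under identifiability and regularity assumptions. They then apply their method to the Stanford heart transplant data with $X=(\mathrm{age},\mathrm{age}^2)'$. Such a vector lies on a curve, and this changes the problem. If the index is monotone in age, every conditional density is a function of it. The model is restrictive only if the index has a turning point, so that different ages must share the same survival law. We ask how well $\theta$ can be estimated in this design and in its analogues of higher degree.

Identification in single-index models is usually derived from a support with non-empty interior, possibly combined with discrete covariates; see \cite{Ich} and \cite{LK}. Efficient estimators are given by \cite{MZ} and, under censoring, by \cite{ZML}. These results concern a fixed law with nonsingular information. In \cite{WM} the covariates are spread around a curve, and the target is the regression function. Two classical problems are closer to ours: locating a centre of symmetry \citep{DGT} and locating an extremum \citep{Mul}. A quadratic index turns out to interpolate between them. The algebra needed in higher degree comes from the study of limit cycles. \cite{Chr} used L\"uroth's theorem to describe the polynomials invariant under the reflection at a turning point. The order to which this invariance can hold appears in \cite{CL}, and \cite{GM} bound related multiplicities by applying B\'ezout's theorem to divided differences. We borrow these tools. We know of no earlier minimax result for the index in this design.

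At a fixed parameter, one turning point generally determines all the coefficients at rate $n^{-1/2}$. Our main result is that this rate breaks down near the ends of the support. Suppose that the only turning point is simple and lies at a small distance $\Delta$ inside the support. For a nondegenerate link of smoothness $\beta>1$, the local minimax risk is of order
\[
1\wedge n^{-1/2}\bigl(\Delta\vee n^{-1/(4\beta+1)}\bigr)^{-\kappa-1/2},
\]
where $\kappa$ is an order of contact, assumed finite. Generically $\kappa=2d-3$, and uniform consistency for small $\Delta\geq0$ is then possible exactly when $\beta>d-3/2$. At $\Delta=0$, and for $\kappa<2\beta$, one recognizes the rate of \cite{Sto} for the $\kappa$-th derivative of a function of smoothness $2\beta$. The reason is that composition with the index doubles the smoothness at a turning point, where $\theta$ has to be read from odd derivatives up to order $\kappa$.

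Section \ref{secmodel} describes the model and the estimator. Section \ref{secres} states the results, derives the upper bounds from a deterministic Main Lemma, and proves the lower bounds. Section \ref{secdata} returns to the Stanford data. The Main Lemma is proved in section \ref{secmain}, and auxiliary results in section \ref{secapp}.

\section{Regression model and estimation procedure}\label{secmodel}

\subsection{Notations and setting}

Let $d\geq2$ and $I=[a_0,a_1]$ with $0<a_0<a_1$. The covariate vector is $X=(A,A^2,\ldots,A^d)'$ with $A\in I$. For a lifetime $Y\geq0$ and a censoring time $C\geq0$ with distribution function $G$, we observe $n$ independent copies of $(A,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\mathbf 1_{Y\leq C}$. As in \cite{BL}, the first component of $\theta$ is one, so the index is
\[
P_\theta(a)=a+\theta_2a^2+\cdots+\theta_da^d .
\]
Two indices differ by an element of $\D=\operatorname{span}(a^2,\ldots,a^d)$. We write $|\cdot|$ for the Euclidean norm of the coefficients. Among polynomials of degree at most $d$, the space $\D$ is a complement of $\operatorname{span}(1,P_\theta)$.

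\begin{assum}\label{a1}
The variable $A$ has a density at least $q_0>0$ on $I$. The conditional density of $Y$ given $A=a$ has the form $f(y,P_\theta(a))$. The variables $Y$ and $C$ are independent, and $\mathbb P(Y\leq C|X,Y)=\mathbb P(Y\leq C|Y)$.
\end{assum}

The censoring condition is that of \cite{Stu}, also used by \cite{BL}. Fix a truncation bound $\tau>0$ and let $\HH=L^2[0,\tau]$, with norm $\|\cdot\|$. The function $T:t\mapsto\delta\mathbf 1_{Z\leq t}$ is a bounded random element of $\HH$, and
\begin{equation}\label{reg}
E[T|A=a]=g(P_\theta(a)),\qquad g(u)(t)=\int_0^tf(y,u)[1-G(y-)]\,dy .
\end{equation}
We call $g$ the link. Fix $\beta>1$ and $L,\lambda>0$, and put $\ell=\lceil\beta\rceil-1$. The $C^\beta$ norm of a function is the maximum of the sup norms of its derivatives of order $0,\ldots,\ell$ and of the $(\beta-\ell)$-H\"older constant of the last one. Let $\G_\theta$ be the set of $g:\R\to\HH$ with $C^\beta$ norm at most $L$ and $\|g'\|\geq\lambda$ on $P_\theta(I)$.

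\begin{assum}\label{a2}
The link agrees on $P_\theta(I)$ with an element of $\G_\theta$.
\end{assum}

No smoothness in $y$ is required. The minimax risk over a set $\Theta$ is
\[
R_n(\Theta)=\inf_{\hat\theta}\,\sup E|\hat\theta-\theta|,
\]
where the supremum is over $\theta\in\Theta$ and over the laws satisfying Assumptions \ref{a1} and \ref{a2} with this $\theta$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,I,\tau,q_0,\beta,L,\lambda$ and on the sets fixed in each statement. They never depend on $n$, or on the quantities $\Delta$ and $\rho$ below.

\subsection{Turning points and order of contact}

Let $P=P_\theta$. A real critical point $c$ of $P$ is \emph{simple} if $P''(c)\neq0$, and is a \emph{turning point} if $P'$ changes sign there. Near a turning point, $P-P(c)=\pm s^m$ with $m$ even and $s$ an analytic coordinate. The \emph{reflection} $\sigma=s^{-1}\circ(-s)$ is an analytic involution with $P\circ\sigma=P$, $\sigma(c)=c$ and $\sigma'(c)=-1$.

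For a polynomial $Q$, let $Q[a,b]=\{Q(a)-Q(b)\}/(a-b)$. This is a polynomial in $(a,b)$, and $Q[a,a]=Q'(a)$. At a critical point $c$, let $\mu(h)$ be the intersection multiplicity at $(c,c)$ of the complex curves $P[a,b]=0$ and $h[a,b]=0$. The \emph{order of contact} is
\[
\kappa(P,c)=1+\sup\{\mu(h):h\in\D,\ h\neq0\}.
\]
Equivalently, $h$ may range over all polynomials of degree at most $d$ outside $\operatorname{span}(1,P)$. Thus $\kappa$ is invariant under affine changes of $a$ and of $P$. At a simple critical point the first curve is locally $b=\sigma(a)$, and $h(a)-h(\sigma(a))=(a-\sigma(a))h[a,\sigma(a)]$. In that case $\kappa$ is the largest order of vanishing at $c$ of $h-h\circ\sigma$. It is odd or infinite, since this function is odd in $s$.

\begin{proposition}\label{values}
\begin{enumerate}
\item[(a)] At a simple critical point, $\kappa\geq2d-3$. Equality holds outside the zero set of a nonzero polynomial in the ratios $P^{(j)}(c)/P''(c)$, $3\leq j\leq d$.
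\item[(b)] If $d\in\{2,3\}$, or if $d$ is prime and $\deg P=d$, then $\kappa\leq(d-1)(d-2)+1$ at every critical point.
\item[(c)] If $d\geq7$ is odd, then $x^2+x^{d-2}$ has $\kappa=3d-8$ at $x=0$.
\end{enumerate}
\end{proposition}

The proof is in section \ref{secvalues}.

\subsection{Estimation procedure}

We use a minimum distance criterion on integrated residuals, in the spirit of the multiresolution criterion of \cite{DK}. For $a\in I$, let $\hat r(a)=T_i$, where $A_i$ is the observation nearest to $a$. A \emph{window} is a pair $(x,\rho)$ with $x\in I$ and $\rho\geq1/n$. For $e:I\to\HH$ and an interval $J$, put
\[
N_{x,\rho}(e)=\sup_{y\in I}\frac{\rho^{1/4}}{(\rho+|y-x|)^{3/4}}\Bigl\|\int_x^ye\Bigr\|,
\qquad
\|e\|_J=\sup_{[y,z]\subset J\cap I}\Bigl\|\int_y^ze\Bigr\| .
\]
Let $\Theta$ be bounded, and attach to each $\theta\in\Theta$ a non-empty deterministic set $\W(\theta)$ of at most $d$ windows. The estimator $(\hat\theta,\hat g)$ minimizes
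\begin{equation}\label{crit}
\max_{(x,\rho)\in\W(\theta)}N_{x,\rho}(\hat r-g\circ P_\theta)
\end{equation}
over $\theta\in\Theta$ and $g\in\G_\theta$, up to an error $n^{-1/2}$. It can be chosen measurable. Indeed, the criteria are equi-Lipschitz functions of $\hat r$ in the separable space $L^1(I;\HH)$, so a fixed countable subfamily has the same infimum.

Now let $(\theta,g)$ be the true pair, and let $\xi$ be one plus $n^{1/2}$ times the value of (\ref{crit}) at this pair. Lemma \ref{noise} gives $E\xi^4\lesssim1$. Put $e=\hat g\circ P_{\hat\theta}-g\circ P_\theta$, and take $(x,\rho)\in\W(\theta)$ and $(\hat x,\hat\rho)\in\W(\hat\theta)$. If $J$ lies within distance $R$ of $x$ and within distance $\hat R$ of $\hat x$, the triangle inequality gives
\begin{equation}\label{basic}
\|e\|_J\leq2\xi n^{-1/2}\bigl\{\rho^{-1/4}(\rho+R)^{3/4}+\hat\rho^{-1/4}(\hat\rho+\hat R)^{3/4}\bigr\}.
\end{equation}
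Letting the windows depend on the candidate $\theta$ is what avoids logarithmic losses. The smallest width we use is
\[
\rho_n=n^{-1/(4\beta+1)},\qquad\text{for which }(n\rho_n)^{-1/2}=\rho_n^{2\beta}.
\]

\section{Asymptotic results}\label{secres}

Assumptions \ref{a1} and \ref{a2} hold throughout this section.

\subsection{Estimation at a fixed parameter}

Call $P$ \emph{rigid} if $\deg P>d/2$ and there is no decomposition $P=\varphi\circ W$ into real polynomials with $\deg\varphi\geq2$ and $\varphi$ monotone on $W(I)$. Since $W(a)=a$ is allowed, a monotone index is never rigid. In the cases of Proposition \ref{values}(b), every non-monotone index is rigid, because its degree is prime and exceeds $d/2$.

\begin{theorem}\label{fixed}
\begin{enumerate}
\item[(a)] Let $\Theta$ be bounded and $\W\equiv\{(a_0,1)\}$. If $\theta\in\Theta$ and $P_\theta$ is rigid, then $E|\hat\theta-\theta|\leq K_\theta n^{-1/2}$, uniformly over the laws with index $\theta$.
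\item[(b)] If $P_\theta$ is not rigid, some nonzero $h\in\D$ is a function of $P_\theta$ on $I$. Moreover, there are $\tilde\theta\neq\theta$, arbitrarily close to $\theta$, such that $P_{\tilde\theta}(A)$ and $P_\theta(A)$ generate the same $\sigma$-field.
\end{enumerate}
\end{theorem}

In case (b), the population criterion of \cite{BL} takes the same value at $\theta$ and $\tilde\theta$. Their matrix $V_\tau$ is also singular in the direction $h$ for every $\tau$, since their score is a scalar multiple of $X-E[X|\theta'X]$.

\subsection{Minimax rates}

Call $\theta^*$ an \emph{edge point} if $a_0$ is a simple critical point of $P_{\theta^*}$ and there is no other critical point in $I$. The end $a_1$ can be treated in the same way. For $\theta$ near $\theta^*$, let $c(\theta)$ be the critical point near $a_0$, and put $\Delta(\theta)=c(\theta)-a_0$. The index is non-monotone on $I$ exactly when $\Delta(\theta)>0$.

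The lower bounds use laws in which $A$ is uniform, $Y$ is exponential given $A$, and $C$ is independent of $(A,Y)$ with a fixed known law satisfying $G(0)<1$. The next assumption ensures that the model contains them.

\begin{assum}\label{a3}
We have $q_0\leq1/(a_1-a_0)$, $L\geq L_0$ and $\lambda\leq\lambda_0$. Here $L_0$ and $\lambda_0$ are the positive constants obtained in section \ref{seclower}, which depend only on $\theta^*$, $I$, $\beta$, $\tau$ and this censoring law.
\end{assum}

\begin{theorem}\label{edge}
Let $\theta^*$ be an edge point with $\kappa=\kappa(P_{\theta^*},a_0)<\infty$, and let $\Theta$ be a sufficiently small closed ball centred at $\theta^*$. Define
\[
r_n(\Delta)=1\wedge
\begin{cases}
n^{-1/2}\Delta^{-\kappa-1/2}&\text{if }\Delta\geq\rho_n,\\
n^{-(2\beta-\kappa)/(4\beta+1)}&\text{if }|\Delta|\leq\rho_n,\\
|\Delta|^{2\beta-\kappa}&\text{if }\Delta\leq-\rho_n.
\end{cases}
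\]
There are $n_0$ and $\Delta_0>0$ such that the following hold for $n\geq n_0$.
\begin{enumerate}
\item[(a)] With $\W(\theta)=\{(a_0,|\Delta(\theta)|\vee\rho_n)\}$, we have $E|\hat\theta-\theta|\lesssim r_n(\Delta(\theta))$, uniformly over $\theta\in\Theta$ and over the laws with index $\theta$.
\item[(b)] Let $\Theta_n(\Delta)=\{\theta\in\Theta:|\Delta(\theta)-\Delta|\leq(|\Delta|\vee\rho_n)/2\}$. Under Assumption \ref{a3}, uniformly in $|\Delta|\leq\Delta_0$,
\[
R_n(\Theta_n(\Delta))\asymp r_n(\Delta).
\]
\end{enumerate}
\end{theorem}

In the first regime, the information comes from pairs of ages with the same index. In the second, it comes from the smoothness of the link. This explains why $\theta^*$ can be estimated when $2\beta>\kappa$, although it is not rigid: the change of index in Theorem \ref{fixed}(b) need not preserve Assumption \ref{a2}. In the third regime, two parameters at distance of order $r_n(\Delta)$ give exactly the same law.

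By Proposition \ref{values}, the exponent at $\Delta=0$ is $(2\beta-2d+3)_+/(4\beta+1)$ for generic edge points. Part (c), with $x$ a small positive multiple of $a-a_0$, gives edge points with a larger $\kappa$. The next result is global, and allows critical points to merge and to lie anywhere in $I$.

\begin{theorem}\label{global}
\begin{enumerate}
\item[(a)] Let $\Theta$ be a bounded set of parameters whose indices are non-monotone on $I$. Let $k\geq2d-3$, and suppose that $\kappa(P_\theta,c)\leq k$ for all $\theta$ in the closure of $\Theta$ and all critical points $c\in I$. Then
\[
R_n(\Theta)\lesssim n^{-(2\beta-k)_+/(4\beta+1)} .
\]
\item[(b)] Let $d\in\{2,3\}$, let $P_{\theta^*}(a)=a-a^2/(2a_0)$, and let $M>|\theta^*|$. Let $\Theta$ consist of all $\theta$ with $|\theta|\leq M$ and $P_\theta$ non-monotone on $I$. Under Assumption \ref{a3}, as $n\to\infty$,
\[
R_n(\Theta)\asymp
\begin{cases}
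n^{-(2\beta-1)/(4\beta+1)}&\text{if }d=2,\\
n^{-(2\beta-3)_+/(4\beta+1)}&\text{if }d=3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

In (b), every parameter in $\Theta$ can be estimated at rate $n^{-1/2}$ by Theorem \ref{fixed}. Yet for cubics and $\beta\leq3/2$, no estimator is uniformly consistent.

All the upper bounds follow from (\ref{basic}) and from the stability inequalities below. These do not require the two indices to be close.

\begin{main}
Let $\Theta$ be bounded, $\theta,\tilde\theta\in\Theta$, $g\in\G_\theta$, $\tilde g\in\G_{\tilde\theta}$, and $e=\tilde g\circ P_{\tilde\theta}-g\circ P_\theta$.
\begin{enumerate}
\item[(a)] If $P_\theta$ is rigid, then $|\tilde\theta-\theta|\leq K_\theta\|e\|_I$, where $K_\theta$ does not depend on $\tilde\theta,g,\tilde g$.
\end{enumerate}
Let $\Ss$ be a compact set of pairs $(\theta,c)$ with $c$ real, $P_\theta'(c)=0$ and $\kappa(P_\theta,c)\leq k<\infty$. There is $\rho_0>0$ such that the following hold uniformly over $(\theta,c)\in\Ss$ and $0<\rho\leq\rho_0$ with $\operatorname{dist}(c,I)\leq\rho$. Put $J=[c-2\rho,c+2\rho]$ and $\varepsilon=\rho^{-1}\|e\|_J+\rho^{2\beta}$.
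\begin{enumerate}
\item[(b)] We have $|P'_{\tilde\theta}(c)|\lesssim\varepsilon/\rho$ and $|\tilde\theta-\theta|\lesssim\varepsilon/\rho^k$.
\item[(c)] If all the critical points in $\Ss$ are simple and $[c-\rho,c+\rho]\subset I$, then $|\tilde\theta-\theta|\lesssim\rho^{-k-1}\|e\|_J$.
\end{enumerate}
\end{main}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{fixed}]
Part (a) follows from (\ref{basic}) with $J=I$ and from Main Lemma (a).

For (b), write $P=P_\theta$. If $\deg P\leq d/2$, take $h=P^2$ and $P_{\tilde\theta}=P+tP^2$ with $t$ small. Otherwise $P=\varphi\circ W$, with $\varphi$ strictly monotone on $W(I)$ and $0<\deg W<\deg P$. Then $W$ is a function of $P$ on $I$ and lies outside $\operatorname{span}(1,P)$. Take for $h$ its component in $\D$. For small $t$ of the appropriate sign, $P+tW$ is a strictly monotone function of $W$ on $I$. The normalization
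\begin{equation}\label{normalize}
Q\longmapsto\{Q-Q(0)\}/Q'(0)
\end{equation}
turns it into the required $P_{\tilde\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}(a)]
By the last assertion of Lemma \ref{contact}, the Main Lemma applies to $\Ss=\{(\theta,c(\theta)):\theta\in\Theta\}$ with $k=\kappa$ when the ball is small. Its constants remain valid if the ball is reduced further.

Let $\rho$ and $\hat\rho$ be the widths attached to $\theta$ and $\hat\theta$. Put $c=c(\theta)$ and $B=\max(\rho/\hat\rho,\hat\rho/\rho)$. The interval $J=[c-2\rho,c+2\rho]$ lies within $3\rho$ of $a_0$, so (\ref{basic}) gives
\begin{equation}\label{withB}
\rho^{-1}\|e\|_J\lesssim\xi B^{1/2}(n\rho)^{-1/2}.
\end{equation}
We first bound $B$. Since $|P''_{\hat\theta}|$ is bounded below near $a_0$,
\[
|\hat\rho-\rho|\leq|c(\hat\theta)-c|\lesssim|P'_{\hat\theta}(c)|.
\]
Main Lemma (b) therefore yields, for some constant $K$,
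\[
|\hat\rho/\rho-1|\leq K\xi B^{1/2}n^{-1/2}\rho^{-5/2}+K\rho^{2\beta-2}.
\]
As $\beta>1$, the last term is at most $1/4$ for a small ball and large $n$. Also $n^{-1/2}=\rho_n^{2\beta+1/2}\leq(\rho\wedge\hat\rho)^{5/2}$. If $\hat\rho\geq2\rho$, we obtain $B\lesssim\xi B^{1/2}$. If $\hat\rho\leq\rho/2$, we obtain $1\lesssim\xi B^{-2}$. Since $\xi\geq1$, in all cases $B^{1/2}\lesssim\xi$, and (\ref{withB}) becomes
\[
\rho^{-1}\|e\|_J\lesssim\xi^2(n\rho)^{-1/2}.
\]
If $\Delta(\theta)\geq\rho_n$, then $\rho=\Delta(\theta)$ and $[c-\rho,c+\rho]\subset I$. Main Lemma (c) gives $|\hat\theta-\theta|\lesssim\xi^2n^{-1/2}\rho^{-\kappa-1/2}$. Otherwise, Main Lemma (b) and $(n\rho)^{-1/2}\leq\rho^{2\beta}$ give $|\hat\theta-\theta|\lesssim\xi^2\rho^{2\beta-\kappa}$. Take expectations, and recall that $\Theta$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}(a)]
We may assume $2\beta>k$. Then $2\beta>\max(2,2d-3)\geq d$. Put $\rho=\rho_n$, with $n$ large. For $z\in\mathbb C$, let $\pi(z)$ be the nearest point of $I$, and take
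\[
\W(\theta)=\{(\pi(z),\rho):z\in\mathbb C,\ P'_\theta(z)=0\}.
\]
The pairs $(\theta,c)$ in the statement form a compact set $\Ss$. Let $c\in I$ be a critical point of the true index, and let $\rho D$ be its distance to the nearest complex zero of $P'_{\hat\theta}$. Since $P'_{\hat\theta}$ vanishes somewhere in $I$, we have $\rho D\leq a_1-a_0$. Now $(c,\rho)\in\W(\theta)$, and $\W(\hat\theta)$ contains a window centred within $\rho D$ of $c$. By (\ref{basic}),
\[
\varepsilon\lesssim\xi\rho^{2\beta}(1+D)^{3/4}.
\]
On the other hand, $P'_{\hat\theta}(0)=1$. Writing $z_j$ for the zeros of $P'_{\hat\theta}$, we get
\[
|P'_{\hat\theta}(c)|=\prod_j\frac{|z_j-c|}{|z_j|}\geq\Bigl(\frac{\rho D}{\rho D+a_1}\Bigr)^{d-1}\gtrsim(\rho D)^{d-1}.
\]
The first inequality of Main Lemma (b) gives $D^{d-1}\lesssim\xi\rho^{2\beta-d}(1+D)^{3/4}$, and hence $1+D\lesssim\xi^4$. The second gives $|\hat\theta-\theta|\lesssim\xi^4\rho^{2\beta-k}$, and $E\xi^4\lesssim1$.
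\end{proof}

The upper bound in Theorem \ref{edge}(b) follows because $r_n(\Delta(\theta))\asymp r_n(\Delta)$ on $\Theta_n(\Delta)$. The one in Theorem \ref{global}(b) follows from Proposition \ref{values}(b), which allows $k=1$ for $d=2$ and $k=3$ for $d=3$.

\subsection{Proofs of the lower bounds}\label{seclower}

We perturb the index in the direction of highest contact, and imitate this perturbation by a change of link. Put $\rho=|\Delta|\vee\rho_n$, which is small when $\Delta_0$ is small and $n_0$ is large.

\medskip
\textbf{Step 1: the change of link.} With a suitable sign,
\[
U=\pm\{P_{\theta^*}-P_{\theta^*}(a_0)\}=s^2
\]
on a neighbourhood of $I$, where $s$ is analytic and $s'>0$. On this neighbourhood $U(x)\geq b(x-a_0)^2$ for some $b>0$. Choose $h\in\D$ attaining $\kappa$, and write $h=H(s)$. By the definition of $\kappa$,
\[
H(s)=H_0(s^2)+s^\kappa H_1(s^2)
\]
near zero, with $H_0$ and $H_1$ analytic. Let $\chi$ be smooth, equal to $0$ on $(-\infty,b/2]$ and to $1$ on $[b,\infty)$. Define
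\[
\psi_\rho(u)=
\begin{cases}
H_0(u)+\chi(u/\rho^2)\,u_+^{\kappa/2}H_1(u)&\text{for $u$ in a fixed neighbourhood of }0,\\
H(\sqrt u)&\text{for }u\geq b\rho^2.
\end{cases}
\]
The two formulas agree where both apply. They define $\psi_\rho$ on a fixed open interval containing $U(I)$. We extend it to $\R$ with a fixed smooth cut-off equal to one near $U(I)$. Every $x\in I-\Delta$ satisfies $x\geq a_0-\rho$, and for such $x$,
\begin{equation}\label{match}
|\psi_\rho(U(x))-h(x)|\lesssim\rho^\kappa\,\mathbf 1_{x<a_0+\rho}.
\end{equation}
We claim that
\begin{equation}\label{holder}
\|\psi_\rho\|_{C^\beta}\lesssim1+\rho^{\kappa-2\beta}.
\end{equation}
Only the factor $\phi(u)=\chi(u/\rho^2)u_+^{\kappa/2}$ depends on $\rho$. For $0<u\leq1$ and $j\leq\ell+1$,
\[
|\phi^{(j)}(u)|\lesssim u^{\kappa/2-j}\,\mathbf 1_{u\geq b\rho^2/2}\lesssim(1+\rho^{\kappa-2\beta})\,u^{\beta-j}.
\]
This bounds the derivatives up to order $\ell$. Integrating the case $j=\ell+1$ bounds the H\"older constant of $\phi^{(\ell)}$, and (\ref{holder}) follows.

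\medskip
\textbf{Step 2: two laws in the model.} Let $t=\gamma r_n(\Delta)$ for a small constant $\gamma>0$. In all three regimes $r_n(\Delta)\leq1\wedge\rho^{2\beta-\kappa}$, so $\|t\psi_\rho\|_{C^\beta}\leq1/2$ for small $\gamma$. Under law $j\in\{0,1\}$, let $Y$ given $A=a$ be exponential with hazard $e^{v_j(a)}$, where, with $x=a-\Delta$,
\[
v_0(a)=U(x)+t\psi_\rho(U(x)),\qquad v_1(a)=U(x)+th(x).
\]
The variables $A$ and $C$ are as described before Assumption \ref{a3}. The indices $\theta^0$ and $\theta^1$ are obtained by applying (\ref{normalize}) to $U(\cdot-\Delta)$ and $(U+th)(\cdot-\Delta)$. The second is a smooth function of $(t,\Delta)$ and equals the first at $t=0$. Its derivative in $t$ at $(0,0)$ is $\pm h\neq0$. For small $\gamma$ and $\Delta_0$, both indices therefore lie in $\Theta$, and
\begin{equation}\label{sep}
|\theta^1-\theta^0|\gtrsim t.
\end{equation}
Clearly $\Delta(\theta^0)=\Delta$. If $\kappa\geq3$, then $h'(a_0)=0$, so $\Delta(\theta^1)=\Delta$. If $\kappa=1$, then $|\Delta(\theta^1)-\Delta|\lesssim t\leq\gamma\rho$. Thus both indices lie in $\Theta_n(\Delta)$ for small $\gamma$.

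Assumption \ref{a1} holds by construction. For Assumption \ref{a2}, consider
\[
g_0(v)=\int_0^{\,\cdot}e^v\exp(-ye^v)[1-G(y-)]\,dy\in\HH .
\]
Each derivative in $v$ of the exponential density is this density times a polynomial in $ye^v$. So each derivative of $g_0$ is bounded on $\R$. Moreover $g_0'$ never vanishes, because $G(0)<1$. The two links have the form $g_0\circ\psi$, where $\psi$ is an affine map, followed for law $0$ by $u\mapsto u+t\psi_\rho(u)$. The affine maps have slopes close to $\pm1$ and bounded intercepts. Hence the links have $C^\beta$ norm at most some $L_0$, and derivatives of norm at least some $\lambda_0>0$ on the range of the index.

\medskip
\textbf{Step 3: the laws cannot be distinguished.} For $|v-w|\leq1$, the Kullback divergence between exponential laws with hazards $e^v$ and $e^w$ is $e^{w-v}-1-(w-v)\leq(w-v)^2$. If $\Delta\leq-\rho_n$, then $x\geq a_0+\rho$ on $I-\Delta$, and the two laws coincide by (\ref{match}). Otherwise $t\leq\gamma n^{-1/2}\rho^{-\kappa-1/2}$. By (\ref{match}), the divergence between the laws of the complete samples $(A_i,Y_i,C_i)_{i\leq n}$ is then
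\[
\lesssim nt^2\rho^{2\kappa+1}\leq\gamma^2 .
\]
For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point inequality \citep[Chapter 2]{Tsy} shows that every estimator has risk at least $|\theta^1-\theta^0|/4$ under one of the two laws. With (\ref{sep}), this proves Theorem \ref{edge}(b).

For Theorem \ref{global}(b), the given $\theta^*$ is an edge point with $\kappa=2d-3$, by Proposition \ref{values}. For a small ball around it, $\Theta_n(\rho_n)$ consists of non-monotone indices with $|\theta|\leq M$. Theorem \ref{edge}(b) at $\Delta=\rho_n$ gives the lower bound.\qed

\medskip
These lower bounds hold even if all the $Y_i$ are observed. They also hold when further covariates are added to $X$, provided that the parameter set contains $\theta^0$ and $\theta^1$ completed by zeros.

\section{Example: the Stanford heart transplant data}\label{secdata}

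For $d=2$, the turning point is $c=-1/(2\theta_2)$. The table converts four of the estimates reported by \cite{BL} into turning points, with age in years.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method&$\theta_2$&Turning point\\
\hline\hline
Linear model, Miller and Halpern&$-0.01589$&$31.47$\\
Linear model, Stute \emph{et al.}&$-0.01367$&$36.58$\\
Single index, no truncation&$-0.07351$&$6.80$\\
Single index, adaptive truncation&$-0.04215$&$11.86$\\
\hline
\end{tabular}
\end{center}

The recorded ages lie between 12 and 64 \citep{MH}. With this range as the support, both single-index estimates give a monotone index. Conditioning on such an index is the same as conditioning on age. The population pseudo-likelihood is therefore maximal at both values, whatever the survival law, the trimming and the truncation. Consequently, the identifiability assumption of \cite{BL} cannot hold on a parameter set containing both.

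This does not contradict their theorem, but their theorem does not cover this example. The adaptive estimate lies almost exactly at an edge point. There, for $\beta=4$, the smoothness matching their fourth-order kernel, the local minimax rate is $n^{-7/17}$. For $\beta=2$ it is $n^{-1/3}$, and it drops to $n^{-1/9}$ if the cube of age is added to the covariates.

\section{Proof of Main Lemma}\label{secmain}

Write $P=P_\theta$, $\tilde P=P_{\tilde\theta}$ and $h=\tilde P-P\in\D$. Since $\beta>1$, the derivatives of the links are uniformly equicontinuous. Let $J$ be an interval meeting I, of length at most a small constant. Pick $x\in J\cap I$, and let $v$ be the unit vector in the direction of $\tilde g'(\tilde P(x))$. Then
\begin{equation}\label{mono}
\langle v,\tilde g'(u)\rangle\geq\lambda/2\qquad\text{for all }u\in\tilde P(J).
\end{equation}

\textbf{Step 1: reflection, and parts (a) and (c).} Let $\sigma$ be a reflection of $P$. Let $J_1$ be an interval with $J_1\cup\sigma(J_1)\subset J\cap I$, on which $|h-h\circ\sigma|\geq\eta>0$. As $P\circ\sigma=P$,
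\[
e-e\circ\sigma=\tilde g\circ\tilde P-\tilde g\circ\tilde P\circ\sigma,
\qquad
\tilde P-\tilde P\circ\sigma=h-h\circ\sigma .
\]
By (\ref{mono}), $\langle v,e-e\circ\sigma\rangle$ has constant sign on $J_1$, and modulus at least $\lambda\eta/2$. Moreover $\int_{J_1}e\circ\sigma=\int_{\sigma(J_1)}e\,|\sigma'|$. Integration by parts bounds the norm of this integral by a constant times $\|e\|_J$, where the constant depends on bounds for $\sigma'$ and $\sigma''$. Thus
\begin{equation}\label{reflect}
\eta\,|J_1|\lesssim\|e\|_J .
\end{equation}
For (c), Lemma \ref{contact}(b) provides $J_1$ with $|J_1|\gtrsim\rho$ and $\eta\gtrsim\rho^k|h|$. The result follows from (\ref{reflect}).

For (a), let $h_0\in\D$ have norm one. By Lemma \ref{luroth}, there is a turning point in the interior of $I$ at which $h_0-h_0\circ\sigma\not\equiv0$. By analyticity, this function is bounded away from zero on some interval $J_1$, as close to the turning point as we wish. The same interval works for all polynomials near $h_0$. Cover the unit sphere of $\D$ by finitely many such neighbourhoods. Then (\ref{reflect}) and homogeneity give $|h|\leq K_\theta\|e\|_I$.

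\medskip
\textbf{Step 2: the second index is almost flat near $c$.} We turn to (b). We take $\rho_0\leq1$ and may assume $\varepsilon\leq1$, since $\Theta$ is bounded. Let $\Omega$ be the complex disc $|z-c|\leq2\rho$, and put
\[
\omega=\sup_\Omega|\tilde P-\tilde P(c)|\lesssim\rho .
\]
For small $\rho_0$, the set $J\cap I$ contains an interval $J'$ of length $\rho$. After rescaling by $\rho$, equivalence of norms on polynomials of bounded degree gives $\sup_{J'}|\tilde P'|\gtrsim\omega/\rho$. By Markov's inequality for polynomials, $|\tilde P'|\gtrsim\omega/\rho$ on a subinterval of $J'$ of length $\gtrsim\rho$.

By (\ref{mono}), the integrals of $\langle v,\tilde g\circ\tilde P\rangle$ over the two halves of this subinterval differ by $\gtrsim\omega\rho$. For $\langle v,g\circ P\rangle$ they differ by $O(\rho^3)$, because $P-P(c)=O(\rho^2)$ on $J$. Hence $\omega\lesssim\rho^2+\varepsilon$, and
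\begin{equation}\label{flat}
\omega^\beta\lesssim\rho^{2\beta}+\varepsilon^\beta\lesssim\varepsilon .
\end{equation}

\textbf{Step 3: extrapolation to the disc.} Let $p$ and $\tilde p$ be the Taylor polynomials of degree $\ell$ of $\langle v,g\rangle$ at $P(c)$ and of $\langle v,\tilde g\rangle$ at $\tilde P(c)$. Put
\[
Q=\tilde p\circ\tilde P-p\circ P,
\]
a polynomial of degree at most $d\ell$. By (\ref{flat}), $|Q-\langle v,e\rangle|\lesssim\varepsilon$ on $J$. So a primitive of $Q$ is $O(\varepsilon\rho)$ on $J'$. Equivalence of norms gives $\sup_\Omega|Q'|\lesssim\varepsilon/\rho$, and therefore $|Q[a,b]|\lesssim\varepsilon/\rho$ for all $a,b\in\Omega$.

Suppose that $a,b\in\Omega$ and $P[a,b]=0$. The chain rule for divided differences gives
\[
Q[a,b]=\tilde p[\tilde P(a),\tilde P(b)]\;h[a,b].
\]
The first factor is $\langle v,\tilde g'(\tilde P(c))\rangle+O(\rho)$. By (\ref{mono}), its modulus is at least $\lambda/4$ for small $\rho_0$. Hence $|h[a,b]|\lesssim\varepsilon/\rho$. Taking $a=b=c$ gives $|\tilde P'(c)|\lesssim\varepsilon/\rho$. Taking the pair provided by Lemma \ref{contact}(a) gives $\rho^{k-1}|h|\lesssim\varepsilon/\rho$. This proves (b).\qed

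\section{Conclusion}

When the covariates are powers of one variable, the rate $n^{-1/2}$ holds at every rigid index, but no finite smoothness of the link makes it uniform near an edge point of finite contact. The exact loss depends on the smoothness, on the distance from the turning point to the end of the support, and on the order of contact. The lower bounds hold for complete data, so no choice of censoring weights, bandwidth or truncation can remove this loss.

For $d\geq4$ we have found the local rates at these edge points and a global upper bound, but not the global exponent in general. Our estimator uses $\beta$, $L$ and $\lambda$, and we have not addressed its computation.

\section{Appendix}\label{secapp}

\subsection{The stochastic term}

\begin{lemma}\label{noise}
Under Assumptions \ref{a1} and \ref{a2}, let $r=g\circ P_\theta$. Then $E\,N_{x,\rho}(\hat r-r)^4\lesssim n^{-2}$, uniformly over windows and over $\theta$ in a bounded set.
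\end{lemma}

\begin{proof}
Let $I_i$ be the set of points of $I$ nearest to $A_i$, and let $w(a)$ be the length of the cell containing $a$. If $w(a)>2t$, this cell contains $[a,a+t]$ or $[a-t,a]$. That interval then lies in $I$ and holds at most one observation. A binomial $(n,p)$ variable $S$ satisfies $\mathbb P(S\leq1)\leq E\,2^{1-S}\leq2e^{-np/2}$. So $\mathbb P(w(a)>2t)\leq4e^{-nq_0t/2}$, and $E\,w(a)^4\lesssim n^{-4}$.

Since $r$ is Lipschitz, for $y\geq x$,
\[
\int_x^y(\hat r-r)=\sum_i\bigl|I_i\cap[x,y]\bigr|\,\{T_i-r(A_i)\}+O\Bigl(\int_Iw\Bigr).
\]
The bound on the remainder has $L^4$ norm $O(1/n)$. Given the $A_i$, the terms of the sum are independent, bounded and centred, by (\ref{reg}). The sum is piecewise affine in $y$, so its largest norm on $J=[x,x+R]\cap I$ is reached at the end of a cell or of $J$. By Doob's inequality and expansion of the fourth moment in $\HH$, the conditional fourth moment of this maximum is
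\[
\lesssim\Bigl(\sum_i|I_i\cap J|^2\Bigr)^2\leq\Bigl(\int_Jw\Bigr)^2 .
\]
The expectation of the right side is $O(R^2/n^2)$. The case $y\leq x$ is symmetric. Thus, for $R\geq1/n$, the $L^4$ norm of $\sup_{|y-x|\leq R}\|\int_x^y(\hat r-r)\|$ is $O((R/n)^{1/2})$. Taking $R=2^j\rho$ for $j\geq0$ bounds the $L^4$ norm of $N_{x,\rho}(\hat r-r)$ by a constant times $n^{-1/2}\sum_j2^{-j/4}$.
\end{proof}

\subsection{Polynomials invariant under the reflections}

We use the polynomial form of L\"uroth's theorem: a field between $\R$ and $\R(a)$ that contains a nonconstant polynomial equals $\R(W)$ for some real polynomial $W$ \citep[Chapter 1]{Sch}. Its polynomial elements are then polynomials in $W$, since a nonconstant denominator in lowest terms would produce a complex pole. For a single reflection, this application is due to \cite{Chr}.

\begin{lemma}\label{luroth}
If $P=P_\theta$ is rigid, no nonzero $h\in\D$ is invariant under the reflections at all the turning points of $P$ in the interior of $I$.
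\end{lemma}

\begin{proof}
The rational functions invariant under these reflections form a field containing $P$. Write it as $\R(W)$, so that $P=\varphi\circ W$.

Suppose that $\varphi$ is not monotone on $W(I)$. It then has a local extremum at an interior point $w$ of $W(I)$. The polynomial $W-w$ changes sign at some interior point $c$ of $I$, and $W$ is injective near $c$. But $c$ is a turning point of $P$, so $W$ is invariant under the reflection at $c$. This is a contradiction.

Rigidity now forces $\deg\varphi=1$. Every invariant polynomial is therefore a polynomial in $P$. Since $2\deg P>d$, those of degree at most $d$ lie in $\operatorname{span}(1,P)$.
\end{proof}

\subsection{A uniform bound from the order of contact}

\begin{lemma}\label{contact}
Let $\Ss$ and $k$ be as in the Main Lemma. The following hold uniformly over $(\theta,c)\in\Ss$, $h\in\D$ and sufficiently small $\rho>0$.
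\begin{enumerate}
\item[(a)] There are complex $a,b$ within $\rho$ of $c$ with $P_\theta[a,b]=0$ and $|h[a,b]|\gtrsim\rho^{k-1}|h|$.
\item[(b)] If all the critical points in $\Ss$ are simple, there is an interval $J_1\subset[c,c+\rho]$ of length $\gtrsim\rho$, with $\sigma(J_1)\subset[c-\rho,c]$, on which $|h-h\circ\sigma|\gtrsim\rho^k|h|$. The functions $\sigma'$ and $\sigma''$ are uniformly bounded on $[c-\rho,c+\rho]$.
\end{enumerate}
Moreover, among pairs $(\theta,c)$ with $c$ a simple critical point, the condition $\kappa\leq k$ is open.
\end{lemma}

\begin{proof}
Take $|h|=1$. By compactness, it suffices to work near one triple $(\theta_0,c_0,h_0)$. Let $m\geq2$ be the order of $P_{\theta_0}-P_{\theta_0}(c_0)$ at $c_0$. Choose a closed disc centred at $c_0$ in which $P_{\theta_0}[c_0,\cdot]$ has no other zero. By Rouch\'e's theorem, for $(\theta,a)$ near $(\theta_0,c_0)$, the polynomial $P_\theta[a,\cdot]$ has exactly $m-1$ zeros $b_1,\ldots,b_{m-1}$ in this disc. The local resultant
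\[
F(a)=\prod_{j=1}^{m-1}h[a,b_j]
\]
is holomorphic in $a$ and continuous in $(\theta,h,a)$, because the power sums of the $b_j$ are contour integrals.

At $(\theta_0,h_0)$, the order of $F$ at $c_0$ is the intersection multiplicity $\mu=\mu(h_0)\leq k-1$. This is the usual resultant formula for that multiplicity. Hence
\begin{equation}\label{deriv}
|F^{(\mu)}(a)|\gtrsim1\qquad\text{for all $(\theta,h,a)$ near }(\theta_0,h_0,c_0).
\end{equation}
For $m=2$ we have $F(a)=h[a,\sigma(a)]$. Then (\ref{deriv}) and compactness of the unit sphere of $\D$ prove the last assertion.

For (a), we first note that there is $\gamma\in(0,1)$, depending only on $d$, with the following property. If $Q\neq0$ has degree at most $d$, $Q(0)=Q'(0)=0$ and $|z|\leq\gamma$, then $Q[z,\cdot]$ has a zero in the unit disc. Otherwise there would be counterexamples $Q_j\to Q$ of norm one, with $z_j\to0$. The limit of $Q_j[z_j,w]$ is $Q(w)/w$, a nonzero polynomial vanishing at $0$, and this contradicts Hurwitz's theorem.

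By (\ref{deriv}) and Cauchy's estimate, some $a$ with $|a-c|=\gamma\rho$ satisfies $|F(a)|\gtrsim\rho^\mu\geq\rho^{k-1}$. The factors of $F$ are bounded above, so each of them has modulus $\gtrsim\rho^{k-1}$. The property above, applied to $Q(z)=P_\theta(c+\rho z)-P_\theta(c)$, gives a zero of $P_\theta[a,\cdot]$ within $\rho$ of $c$. For small $\rho$, this zero is one of the $b_j$.

For (b), the function $\sigma=b_1$ is holomorphic in $a$ and continuous in $\theta$. So $\sigma''$ is bounded, and $-2\leq\sigma'\leq-1/2$ at real points near $c_0$. The interval $[c+\rho/4,c+\rho/2]$ is thus mapped into $[c-\rho,c]$, and $a-\sigma(a)\geq\rho/4$ on it. If a real $C^1$ function has derivative of modulus at least $t$ on an interval of length $l$, then it has modulus at least $tl/4$ on one of the two outer quarters. Applying this $\mu$ times, starting from (\ref{deriv}), gives a subinterval $J_1$ of length $\gtrsim\rho$ on which $|F|\gtrsim\rho^{k-1}$. Finally, $h(a)-h(\sigma(a))=(a-\sigma(a))F(a)$.
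\end{proof}

\subsection{Values of the order of contact}\label{secvalues}

\begin{proof}[Proof of Proposition \ref{values}]
(a) After affine changes, $P=x^2+p_3x^3+\cdots+p_dx^d=s^2$ with $s=x+O(x^2)$. The polynomial $h$ ranges over $\operatorname{span}(x,x^3,x^4,\ldots,x^d)$, which has dimension $d-1$. Cancelling the coefficients of $s,s^3,\ldots,s^{2d-5}$ in $h$ imposes $d-2$ linear conditions, so $\kappa\geq2d-3$. Equality holds exactly when the map sending $h$ to its coefficients of $s,s^3,\ldots,s^{2d-3}$ is invertible. By series reversion, its determinant is a polynomial in $p_3,\ldots,p_d$. It remains to find one case of equality.

The case $d=2$ is immediate. For $P=x^2+x^m$ with $m\geq3$ odd, we have $\sigma(x)=-x\{1+x^{m-2}+O(x^{m-1})\}$. Hence
\begin{equation}\label{orders}
x^j-\sigma(x)^j\ \text{ vanishes to order }
\begin{cases}
j&\text{for odd }j,\\
j+m-2&\text{for even }j\geq2.
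\end{cases}
\end{equation}
Let $m$ be the largest odd integer at most $d$. The monomials $x^j$ with $1\leq j\leq d$ and $j\neq m$ span a complement of $\operatorname{span}(1,P)$. Their orders in (\ref{orders}) are the distinct integers $1,3,\ldots,2d-3$. So $\kappa=2d-3$.

(b) We follow the B\'ezout argument of \cite{GM}. Subtracting a multiple of $P$ from $h$ does not change $\mu(h)$. In the stated cases we can therefore arrange that $i=\deg P$ and $j=\deg h\geq1$ are distinct and coprime. The leading forms of $P[a,b]$ and $h[a,b]$ are proportional to $(a^i-b^i)/(a-b)$ and $(a^j-b^j)/(a-b)$, which have no common factor. So the two curves have no common component, and $\mu(h)\leq(i-1)(j-1)\leq(d-1)(d-2)$.

(c) Apply (\ref{orders}) with $m=d-2$. The odd monomials give the orders $1,3,\ldots,d$. The monomials $x^6,x^8,\ldots,x^{d-1}$ give $d+2,d+4,\ldots,2d-5$. The polynomial $x^4+2x^d=P^2-x^{2d-4}$ gives $3d-8$. These $d-1$ orders are finite and distinct. The corresponding polynomials thus span a complement of $\operatorname{span}(1,P)$, and $\kappa=3d-8$.
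\end{proof}

\end{document}
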